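\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}_\sigma}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Density Deconvolution with Berkson Errors\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation, in total variation, of the density of $W=X+\eta$ from observations of $Y=X+\xi$ when the dimension $p$ grows. The Berkson error $\eta$ and the classical error $\xi$ have i.i.d.\ coordinates of the same known shape, with known scales $\sigma$ and $\tau$. For normal and Laplace errors, we evaluate the factor by which the classical errors inflate the sample size in the least favorable finite model. This factor stays bounded if and only if $\tau/\sigma\le 1+O(p^{-1/2})$. It equals $\exp\{(\pi^2/2+o(1))\cK\}$ if $\tau/\sigma\downarrow1$ and the Kullback--Leibler divergence $\cK$ between the two error laws tends to infinity. For the same errors with fixed scales, and an arbitrary law of $X$ on the unit cube, the exponent of the required sample size is the Shannon capacity of the Berkson channel if and only if $\tau\le\sigma$. The excess over the capacity is of order $(\tau-\sigma)^2$ as $\tau\downarrow\sigma$. At any sufficiently small fixed risk, no kernel estimator attains the capacity, whatever its bandwidth and however small $\tau>0$ is.
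\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}\label{sec:intro}

Exposure data in epidemiology and nutrition are often corrupted in two ways. The level $X$ of a substance is recorded with a classical error $\xi$. The exposure $W=X+\eta$ of an individual differs from this level by an error $\eta$ of the type introduced by Berkson (1950); see Carroll {\it et al.} (2006) for examples. The vectors $X,\xi,\eta\in\R^p$ are independent, the densities $f_\xi$ and $f_\eta$ are known, and the law $\mu$ of $X$ is unknown. One has to estimate $f_W=\mu*f_\eta$ from i.i.d.\ observations
\begin{equation}\label{eq:model}
Y_i=X_i+\xi_i,\qquad i=1,\ldots,n.
\end{equation}

Without Berkson errors this is the usual deconvolution problem (Fan (1991), Meister (2009)). Delaigle (2007) showed that a sufficiently smooth $f_\eta$ restores the parametric rate. Long {\it et al.} (2016) examined the choice of the bandwidth when $\xi=0$. Rimal and Pensky (2018) asked how large the Berkson errors have to be in order to regularize the problem. For $p=1$, they bounded the integrated squared error of a kernel estimator and found a threshold for the scale of $\eta$ above which, for smooth enough $f_\eta$, the bandwidth can be set to zero. They left the multivariate problem open.

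Rates of convergence for normal mixtures in a fixed dimension are known (Kim and Guntuboyina (2022)), and so are polynomial rates for their partial deconvolution (Kim and Sen (2026)). When $p$ is large, however, factors that are exponential in $p$ matter more than the rate in $n$. Their role has been studied for directly observed $X$; see Goldfeld {\it et al.} (2020), Biroli and M\'ezard (2024) and Hore and Barber (2026).

The purpose of this paper is to find out, for large $p$, when the Berkson errors compensate for the classical ones and what is lost when they do not. We assume that
\begin{equation}\label{eq:errors}
f_\eta=g_\sigma^{\otimes p},\qquad f_\xi=g_\tau^{\otimes p},\qquad g_t(x)=t^{-1}g(x/t),
\end{equation}
where $\sigma,\tau>0$. The loss is total variation, which controls the probabilities of all events and, unlike the $L_2$ norm, does not depend on the units of measurement.

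Our main result concerns the factor $\Pi$ by which the classical errors multiply the sample size in the least favorable finite model for $\mu$. Let $\cK$ be the Kullback--Leibler divergence of $f_\xi$ from $f_\eta$. For normal and Laplace errors we prove that
\begin{equation}\label{eq:main}
\ln\Pi=\Big(\frac{\pi^2}{2}+o(1)\Big)\,\cK\qquad\text{if }\ \tau/\sigma\downarrow1,\quad \cK\to\infty .
\end{equation}
Thus the standard supersmooth and ordinary smooth errors obey the same law near the threshold $\tau=\sigma$. We also find the order of $\ln\Pi$ when $\tau/\sigma$ is fixed and large, that is, when the Berkson errors are small.

Next, we let $\mu$ be an arbitrary law on $[0,1]^p$. For fixed scales and a class of shapes $g$ that includes the two above, the required sample size is $\exp\{p(\cC+o(1))\}$ if and only if $\tau\le\sigma$. Here $\cC$ is the Shannon capacity of the channel $X_1\to X_1+\eta_1$. To reach a fixed risk below $1/4$, every kernel estimator needs exponentially more observations than this, even when the zero bandwidth is available.

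Several of our tools are borrowed. The tests between convex sets are those of Birg\'e (1983) and Le Cam (1986), and $\Pi$ is defined by a modulus of continuity in the spirit of Donoho and Liu (1991). Approximation of $f_W$ by about $e^{p\cC}$ components is the soft covering of Wyner (1975a) and Han and Verd\'u (1993). Our result for $\tau\le\sigma$ is a direct combination of these ideas. Exponential growth of $\Pi$ for a fixed ratio $\tau/\sigma>1$ is in essence wiretap coding (Wyner (1975b), Hayashi (2006)). The upper bound in \eqref{eq:main} adds noise to the data and extrapolates back, as the SIMEX method of Cook and Stefanski (1994) does, with weights given by a minimum-phase filter (Wiener (1949)). Analytic continuation plays a related role in population recovery (Polyanskiy {\it et al.} (2017)). The main new ingredient is a random code with signed, specially shaped clouds around the codewords, which shows that this extrapolation cannot be beaten.

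We write $f^*(s)=\int e^{is\cdot x}f(dx)$ for the Fourier transform, $\|\cdot\|$ for the total variation norm of a measure or the $L_1$ norm of a function, and $|B|$ for the volume of a set. We put $d(f,f')=\frac12\|f-f'\|$ and $H^2(f,f')=1-\int\sqrt{ff'}$. For densities,
\begin{equation}\label{eq:dH}
\frac{d^2(f,f')}{2}\le H^2(f,f')\le\frac12\int\frac{(f-f')^2}{f+f'} .
\end{equation}
The letter $C$ stands for positive constants that do not depend on $p$ or $n$.

Section~\ref{sec:construction} states the assumptions and describes the estimator. Section~\ref{sec:error} contains the results, and Section~\ref{sec:discussion} discusses them. The proofs are given in Section~\ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Construction of the estimator}\label{sec:construction}

We use two assumptions on the shape $g$ in \eqref{eq:errors}.

\medskip\noindent
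{\bf (A1)} The density $g$ is bounded, positive, even and nonincreasing on $[0,\infty)$. The integral $\int g^2(y)/g(y-x)\,dy$ is a locally bounded function of $x$. For any $t>s>0$, there is a probability law $h$ such that $g_t=h*g_s$.

\medskip\noindent
{\bf (A2)} The density $g(y)$ is proportional to $\exp(-|y|^b/b)$, where $b=1$ (Laplace errors) or $b=2$ (normal errors).

\medskip\noindent
The last requirement in (A1) is self-decomposability. Assumption (A1) holds for the Cauchy and logistic densities. It also follows from (A2), with
\begin{equation}\label{eq:h}
h=N(0,t^2-s^2)\ \ \text{if } b=2,\qquad h=(s/t)^2\delta_0+\big(1-(s/t)^2\big)g_t\ \ \text{if } b=1.
\end{equation}

For $0<\eps<1$, define the {\it price of the classical errors} $\Pi(\eps)$ by
\begin{equation}\label{eq:Pi}
\frac1{\Pi(\eps)}=\inf\big\{H^2(\mu_0*f_\xi,\mu_1*f_\xi):\ d(\mu_0*f_\eta,\mu_1*f_\eta)\ge\eps\big\},
\end{equation}
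where $\mu_0,\mu_1$ range over all probability laws on $\R^p$. Convolution with a probability law increases neither $d$ nor $H$. Hence, under (A1), $\Pi$ is nondecreasing in $\tau$ and
\begin{equation}\label{eq:free}
1\le\Pi(\eps)\le2\eps^{-2}\qquad\text{if }\tau\le\sigma .
\end{equation}
If $\tau>\sigma$, the data can still be degraded to any noise level $t\ge\tau$. Therefore, for every finite signed measure $c$ on $[\tau,\infty)$,
\begin{equation}\label{eq:simex}
d(\mu_0*f_\eta,\mu_1*f_\eta)\le\|c\|\,d(\mu_0*f_\xi,\mu_1*f_\xi)+\Big\|f_\eta-\int g_t^{\otimes p}\,c(dt)\Big\| .
\end{equation}
We shall bound $\Pi$ by choosing the extrapolation weights $c$ well.

The estimator selects one of finitely many candidate densities $f_1,\ldots,f_J$ for $W$. Fix $\gamma\in(0,1)$ and put
\[
\mathcal P_j=\{\mu*f_\xi:\ d(\mu*f_\eta,f_j)\le\gamma\}.
\]
Discard the candidates for which $\mathcal P_j$ is empty. The sets $\mathcal P_j$ are convex. If $d(f_j,f_l)\ge3\gamma$, then $H^2(f,f')\ge1/\Pi(\gamma)$ for all $f\in\mathcal P_j$ and $f'\in\mathcal P_l$. Two convex sets of densities that are separated by $H^2\ge\omega$ can be tested from $n$ observations with both maximal error probabilities at most $e^{-n\omega}$ (Le Cam (1986), Section 16.4). Carry out such a test for every pair with $d(f_j,f_l)\ge3\gamma$. Let $\hat f_W$ be the first candidate that loses no test, or an arbitrary density if there is no such candidate.

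The candidates need to approximate only $f_W$. Neither $\mu$ nor the density of $Y$ is estimated.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Estimation error}\label{sec:error}

For a class $\cM$ of laws of $X$, let $N(\cM,\eps)$ be the smallest $n$ for which some estimator $\hat f$ satisfies $\sup_{\mu\in\cM}E\,d(\hat f,f_W)\le\eps$. The following two lemmas explain the name given to $\Pi$.

\begin{lemma}\label{lem:risk}
If $\min_jd(f_W,f_j)\le\gamma$, then $E\,d(\hat f_W,f_W)\le4\gamma+J\exp\{-n/\Pi(\gamma)\}$.
\end{lemma}

\begin{lemma}\label{lem:finite}
For $0<\eps<1/2$, there is a constant $C$, depending only on $\eps$, such that for every integer $k\ge1$
\[
C^{-1}k\,\Pi(\eps+1/2)\ \le\ \sup_{\#\cM\le2^k}N(\cM,\eps)\ \le\ C\,k\,\Pi(\eps/5).
\]
\end{lemma}

When $\tau=\sigma$, that is, when $W$ itself is observed, the supremum is of order $k$. The classical errors thus multiply it by $\Pi$. Under (A2), the divergence between the errors is
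\[
\cK=\int f_\xi\ln\frac{f_\xi}{f_\eta}=\frac pb\,(e^r-1-r),\qquad r=b\ln(\tau/\sigma).
\]

\begin{theorem}\label{th:price}
Let (A2) hold, let $\eps\in(0,1)$ be fixed, and let $p\to\infty$. The scales may depend on $p$.
\begin{enumerate}
\item[(i)] If $\tau>\sigma$, $\tau/\sigma\to1$ and $\cK\to\infty$, then
\[
\ln\Pi(\eps)\sim\frac{\pi^2}{2}\,\cK\sim\frac{\pi^2b}{4}\,p\,\ln^2(\tau/\sigma).
\]
\item[(ii)] $\Pi(\eps)=O(1)$ if and only if $\sqrt p\,(\tau/\sigma-1)$ is bounded from above.
\item[(iii)] Let $\tau/\sigma\ge2$ be fixed. If $b=2$, all limit points of $p^{-1}\ln\Pi(\eps)$ lie between $e^{-2}(\tau/\sigma)^2$ and $(\pi/2)(\tau/\sigma)^2$. If $b=1$, they equal $(4+o(1))\ln(\tau/\sigma)$, where $o(1)$ refers to $\tau/\sigma\to\infty$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Case & Laplace errors & Normal errors\\ \hline
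I) $\tau/\sigma-1\le Cp^{-1/2}$ & $O(1)$ & $O(1)$\\ \hline
II) $p^{-1/2}\ll\tau/\sigma-1\ll1$ & $\sim\frac{\pi^2}{4}\,p\,(\tau/\sigma-1)^2$ & $\sim\frac{\pi^2}{2}\,p\,(\tau/\sigma-1)^2$\\ \hline
III) $p\to\infty$, then $\tau/\sigma\to\infty$ & $\sim4p\ln(\tau/\sigma)$ & of order $p\,(\tau/\sigma)^2$\\ \hline
\end{tabular}
\caption{The asymptotic behavior of $\ln\Pi(\eps)$.}\label{tab:price}
\end{table}

Table~\ref{tab:price} summarizes the theorem. Its entries do not depend on $\eps$, so they apply to both sides of Lemma~\ref{lem:finite}.

Now let $\cM_p$ be the class of all laws on $[0,1]^p$. No smoothness is assumed. For fixed $\sigma$, $\tau$ and $\eps$, denote by $\underline E$ and $\overline E$ the lower and upper limits of $p^{-1}\ln N(\cM_p,\eps)$ as $p\to\infty$. Let
\[
\cC=\max I(X_1;X_1+\eta_1)
\]
be the maximal mutual information over the laws of a scalar $X_1\in[0,1]$, where $\eta_1$ has density $g_\sigma$. Let $\varpi$ be a maximizing law.

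\begin{theorem}\label{th:cube}
Let (A1) hold, and let $\sigma,\tau>0$ and $\eps\in(0,1/2)$ be fixed.
\begin{enumerate}
\item[(i)] If $\tau\le\sigma$, then $\underline E=\overline E=\cC$.
\item[(ii)] If $\tau>\sigma$, then $\underline E>\cC$.
\item[(iii)] Under (A2), there is $c_\sigma>0$ such that, as $\tau\downarrow\sigma$,
\[
c_\sigma(\tau/\sigma-1)^2\le\underline E-\cC\le\overline E-\cC\le\big(\pi^2b/4+o(1)\big)(\tau/\sigma-1)^2 .
\]
\end{enumerate}
The upper bounds are attained by the estimator of Section~\ref{sec:construction}.
\end{theorem}

Finally, consider linear estimators
\begin{equation}\label{eq:linear}
\hat f(w)=\frac1n\sum_{i=1}^n\Psi(w,Y_i),
\end{equation}
where the measurable real function $\Psi$ may depend on $n$ and $p$. They include all deconvolution kernel estimators, with any kernel and any nonrandom bandwidth, zero included. Define $N_{\rm lin}$ in the same way as $N$, allowing only these estimators. Let $X_1$ have law $\varpi$, let $X_1'$ be a conditionally independent copy of $X_1$ given $X_1+\xi_1$, and put
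\[
\varrho=E\int\sqrt{g_\sigma(w-X_1)\,g_\sigma(w-X_1')}\,dw .
\]

\begin{theorem}\label{th:linear}
Let (A1) hold, and let $\sigma,\tau>0$ and $\eps\in(0,1/4)$ be fixed. Then $\varrho<1$ and
\[
\liminf_{p\to\infty}p^{-1}\ln N_{\rm lin}(\cM_p,\eps)\ge\cC+\ln(1/\varrho).
\]
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discussion}\label{sec:discussion}

In one dimension, Berkson errors above a threshold make the bandwidth unnecessary. In high dimensions, their effect is stronger. By Theorem~\ref{th:cube}, once $\sigma\ge\tau$ the classical errors disappear from the exponent of the sample size. By Theorem~\ref{th:linear}, no choice of kernel and bandwidth realizes this gain. When $\sigma<\tau$, a relative deficit of order $p^{-1/2}$ in the Berkson scale is harmless, and Theorem~\ref{th:price} gives the cost of a larger one for normal and Laplace errors.

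The construction in the proof suggests reading the constant in \eqref{eq:main} as $1\cdot(\pi^2/4)\cdot2$. Let $\mu$ be uniform on a random code that can just be decoded under the noise $\eta$. An observation $Y$ is informative when $\xi$ happens to be as short as a typical $\eta$, which has probability about $e^{-\cK}$. Replacing each codeword by a signed cloud cancels most of this probability and multiplies the exponent by $\pi^2/4$. A second cloud, of small mass and common to both hypotheses, masks the remainder and doubles the exponent.

For normal errors, Theorem~\ref{th:price} is also a sharp stability estimate for the backward heat equation. Two solutions started from probability measures that are $\eps$ apart in total variation at time $1$ are at Hellinger distance at least $\exp\{-(\pi^2/16+o(1))p\delta^2\}$ at time $1+\delta$, provided $p^{-1/2}\ll\delta\ll1$. The constant cannot be improved.

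Several questions remain. We have not found the exact exponent of $\Pi$ for a fixed ratio $\tau/\sigma>1$, nor the exact constant in Theorem~\ref{th:cube}(iii). The latter need not be $\pi^2b/4$, since the clouds use up part of the capacity. We have treated only errors of a common shape. Finally, our estimator is a theoretical device, and we make no claim about the cost of computing it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the main statements}

Lemmas~\ref{lem:assouad}--\ref{lem:code}, which are used below, are stated and proved in Section~\ref{sec:suppl}. We also use a consequence of the Cauchy--Schwarz inequality and the Plancherel theorem: if $F,F'\in L_2(\R)$, then
\begin{equation}\label{eq:carlson}
F=f^*\quad\text{with}\quad\|f\|\le\|F\|_2+\|F'\|_2 .
\end{equation}

\noindent{\bf Proof of Lemma~\ref{lem:risk}.}
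Let $d(f_W,f_j)\le\gamma$. With probability at least $1-Je^{-n/\Pi(\gamma)}$, the candidate $f_j$ loses no test. In that case $\hat f_W$ was not tested against $f_j$, so $d(\hat f_W,f_j)<3\gamma$. Otherwise the loss is at most one. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:finite}.}
For the upper bound, apply Lemma~\ref{lem:risk} with $\gamma=\eps/5$ and the candidates $\mu*f_\eta$, $\mu\in\cM$.

For the lower bound, put $\eps'=\eps+1/2$ and take any $\omega>1/\Pi(\eps')$. Choose $\mu_0,\mu_1$ in \eqref{eq:Pi} with $d\ge\eps'$ and $H^2\le\omega$. Let $e_1$ be the first coordinate vector and put
\[
\mu_\theta=\frac1k\sum_{j=1}^k\mu_{\theta_j}*\delta_{jLe_1},\qquad\theta\in\{0,1\}^k .
\]
Let $B_j=\{w:|w_1-jL|<L/2\}$. As $L\to\infty$, Lemma~\ref{lem:assouad} applies with $s_j=(\eps'-o(1))/k$ and, by convexity of $H^2$, with $\omega_j=\omega/k$. The maximal risk is at least $\frac12(\eps'-o(1))(1-\sqrt{2n\omega/k})$. Since $\eps'/2>\eps$, a risk of at most $\eps$ requires $n\ge k/(C\omega)$. \qed

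\medskip\noindent{\bf Proof of Theorem~\ref{th:price}.}
Put $m=p/b$ and $D=r\sqrt m$. In part (i), we have $D\to\infty$, $D=o(\sqrt m)$ and $\cK\sim D^2/2$, so the claim is that $\ln\Pi\sim(\pi D/2)^2$.

Given $t_0>0$, define
\[
t_z=t_0\,e^{z/(b\sqrt m)},\qquad F_z=g_{t_z}^{\otimes p},\qquad R(y)=\sqrt m\,\ln\frac{\sum_j|y_j|^b}{p\,t_0^b}.
\]
The set $\{R\le u\}$ has volume $V(u)=V(0)e^{u\sqrt m}$. The density $F_z$ depends on $y$ only through $R(y)$. Under $F_z$, the statistic $R$ has density $\ell(\cdot-z)$, where $\ell$ is the log-gamma density of Lemma~\ref{lem:gamma}. Hence, for a finite signed measure $c$ on $\R$ and a function $\phi\ge0$,
\begin{equation}\label{eq:radial}
\int F_z(y)\,c(dz)=\frac{(c*\ell)(R(y))}{V'(R(y))},\qquad\int\phi(R(y))\,dy=\int\phi(u)V'(u)\,du .
\end{equation}
Below, $G(u)=\int_0^{|u|}\arctan v\,dv$. Admissible functions $U$, and the associated quantities $U_\infty$, $T=T(U)$, $\Phi$, $\Phi_\Om$ and $\tilde\Phi_\Om$, are defined in Lemma~\ref{lem:filter}. Constants may depend on $U$ and on a fixed $\kappa\in(0,1/10)$. All statements refer to sufficiently large $p$.

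\medskip\noindent{\bf Upper bounds in (i) and (iii).}
Take $t_0=\sigma$, so that $f_\eta=F_0$ and $f_\xi=F_D$. Suppose that an admissible $U$ vanishes near zero and that
\begin{equation}\label{eq:cond}
\Om\to\infty,\qquad\Om T\ge D,\qquad\Om^2U(s/\Om)\le(1-\kappa/2)\,m\,G(s/\sqrt m)\quad\text{for all }s .
\end{equation}
By Lemma~\ref{lem:filter}(a), $c^*=\exp\tilde\Phi_\Om$ defines a real measure $c$ on $[\Om T,\infty)\subset[D,\infty)$. Shifts and dilations preserve the norm of a measure. Applying \eqref{eq:carlson} to $e^{\Om^2\Phi}-e^{\Om^2U_\infty}$, we obtain
\[
\|c\|\le C\Om^2\exp(\Om^2\max U).
\]
By Lemmas~\ref{lem:filter}(b) and \ref{lem:gamma}(a,c), the function $(c^*-1)\ell^*$ and its derivative tend to zero pointwise. By the same lemmas and \eqref{eq:cond}, both are bounded by $C(1+|s|)e^{-\kappa G(s)/2}$. Dominated convergence and \eqref{eq:carlson} give $\|c*\ell-\ell\|\to0$. By \eqref{eq:radial}, this is the last term of \eqref{eq:simex} for the image of $c$ under $z\mapsto t_z$. Together with \eqref{eq:dH}, this yields $\Pi(\eps)\le8\|c\|^2/\eps^2$, so that
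\begin{equation}\label{eq:upper}
\ln\Pi(\eps)\le2\Om^2\max U+O(\ln\Om).
\end{equation}

Consider part (i). Since $\int_0^\infty\frac12\min(u^2,1)u^{-2}du=1$, there is an admissible $U$, vanishing near zero, such that
\[
U(u)\le(1-\kappa)\min(u^2,1)/2,\qquad T\ge(1-2\kappa)\,2/\pi .
\]
Put $\Om=D/T$. Then \eqref{eq:cond} holds, because $\Om=o(\sqrt m)$, $G(u)\sim u^2/2$ at zero, and $G$ increases on $[0,\infty)$. By \eqref{eq:upper}, $\ln\Pi\le(1+o(1))\Om^2$. Letting $\kappa\to0$ proves the upper bound.

In part (iii), $r$ is fixed. Integration by parts and the identity $\arctan u+\arctan(1/u)=\pi/2$ give
\[
\frac2\pi\int_0^\infty\frac{\min\{G(u),G(e^r)\}}{u^2}\,du=\frac2\pi\int_0^{e^r}\frac{\arctan u}{u}\,du>\frac2\pi\int_{e^{-r}}^{e^r}\frac{\arctan u}{u}\,du=r .
\]
For small $\kappa$, there is therefore an admissible $U\le(1-\kappa)\min\{G,G(e^r)\}$, vanishing near zero, with $T\ge r$. Then \eqref{eq:cond} holds with $\Om=\sqrt m$, and \eqref{eq:upper} gives $\ln\Pi\le\pi me^r+O(\ln p)$. This is the claim for $b=2$. For $b=1$,
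\[
g_\sigma=g_\tau*\big[(\tau/\sigma)^2\delta_0-((\tau/\sigma)^2-1)g_\sigma\big].
\]
The measure in brackets has norm at most $2(\tau/\sigma)^2$, so $\Pi(\eps)\le2\eps^{-2}(2\tau^2/\sigma^2)^{2p}$.

\medskip\noindent{\bf Lower bound in (i).}
Choose an admissible $U$, nondecreasing on $[0,\infty)$, such that
\[
U(u)=\frac{1+\kappa}2\,u^2\ \ \text{for }|u|\le1+\kappa,\qquad U(u)\le\frac{1+\kappa}2\min\{u^2,(1+2\kappa)^2\}\ \ \text{for all } u.
\]
Then $T\le(2/\pi)(1+\kappa)(1+2\kappa)$. Put $\Om=(1-3\kappa)D/T$. Since $\kappa$ is arbitrary, it suffices to prove that
\begin{equation}\label{eq:goal}
1/\Pi(\eps)\le C\Om^6e^{-\Om^2}.
\end{equation}

\noindent{\it Step 1: a signed profile that is nearly positive.}
Let $\chi$ be the convolution of the indicator of $\{|s|\le(1+\kappa/2)\Om\}$ with the $N(0,\kappa^2/100)$ density. It is entire. On the real line, $0\le\chi\le1$, $|\chi'|\le C$, and $\chi'\to0$ pointwise. Normal tail bounds give
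\begin{equation}\label{eq:chi}
\begin{gathered}
1-\chi(s)\le e^{-\Om^2}\ \ \text{if }|s|\le\Om,\qquad \chi(s)+|\chi'(s)|\le e^{-2s^2}\ \ \text{if }|s|\ge(1+\kappa)\Om,\\
|\chi(s+iv)|\le e^{Cv^2}\chi(s).
\end{gathered}
\end{equation}
Define a real function $\alpha_1$ by
\[
\alpha_1^*(s)=e^{-\Phi_\Om(s)}\,\chi(s)/\ell^*(s).
\]
By Lemmas~\ref{lem:filter}(b) and \ref{lem:gamma}(c), the function $e^{-i\Om Ts}\alpha_1^*=e^{-\tilde\Phi_\Om}\chi/\ell^*$ converges pointwise to $e^{-\kappa s^2/2}$, and its derivative converges to that of the limit. By Lemma~\ref{lem:gamma}(b), $1/|\ell^*(s)|\le e^{(1/2+\kappa/4)s^2}$. Use the form of $U$ for $|s|\le(1+\kappa)\Om$ and \eqref{eq:chi} elsewhere. It follows that the function and its derivative are bounded by $C(1+|s|)e^{-\kappa s^2/4}$. By \eqref{eq:carlson},
\begin{equation}\label{eq:near}
\|\alpha_1-N(\Om T,\kappa)\|\to0 .
\end{equation}

The function $\alpha_1^*$ is holomorphic in the strip $0<{\rm Im}\,s<\Om$ and continuous up to its boundary. Since $\Phi$ is bounded, \eqref{eq:chi} and Lemma~\ref{lem:gamma}(b) give $|\alpha_1^*(s+iv)|\le e^{C\Om^2+s^2}\chi(s)$ for $0\le v\le\Om$. Moving the contour of Fourier inversion to ${\rm Im}\,s=\Om$, we get $|\alpha_1(z)|\le e^{\Om z+C\Om^2}$. Hence, there is a constant $K>0$ such that
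\begin{equation}\label{eq:trunc}
\alpha(z)=\alpha_1(z)\,1\{z\ge-K\Om\}\qquad\text{satisfies}\qquad\|\alpha-\alpha_1\|\le e^{-\Om^2}.
\end{equation}

\noindent{\it Step 2: cancellation on a half-line.}
Let $A=\alpha*\ell$. By Lemma~\ref{lem:filter}(a), the function $A_0$ with $A_0^*=e^{-\Phi_\Om}-e^{-\Om^2U_\infty}$ vanishes on $(-\infty,0)$. We have
\[
(\alpha_1*\ell-A_0)^*=e^{-\Om^2U_\infty}\chi-(1-\chi)A_0^* .
\]
Here $U_\infty\ge1/2$ and $\|\chi\|_2^2\le C\Om$. For $|s|\le\Om$, the second term is at most $2e^{-\Om^2}$ in modulus. For $|s|>\Om$, we have $U(s/\Om)\ge1/2$, so
\[
|A_0^*(s)|\le\Om^2\,|\Phi(s/\Om)-U_\infty|\,e^{-\Om^2/2}.
\]
Also, $\|\ell\|_2\le C$ by Lemma~\ref{lem:gamma}(a). The Plancherel theorem, \eqref{eq:near} and \eqref{eq:trunc} now yield
\begin{equation}\label{eq:cancel}
\int_{-\infty}^0A^2\le C\Om^5e^{-\Om^2},\qquad\|A\|_2\le C .
\end{equation}

\noindent{\it Step 3: the cloud under the Berkson error.}
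Put $z_0=-(K+3)\Om$, and now choose $t_0$ so that $t_{z_0}=\tau$. For $z\ge z_0$, let $h_z$ be the product law given by \eqref{eq:h} for which $h_z*f_\xi=F_z$. Let $\alpha_0$ be the density of $N(\Om T,\kappa)$ conditioned on $|z-\Om T|\le\kappa D/2$. We apply Lemma~\ref{lem:code} with $\psi=0$ and
\[
\Theta=\int h_z\,\alpha(z)\,dz,\qquad\Theta_0=\int h_z\,\alpha_0(z)\,dz,\qquad B=\{R\le-\kappa D\},\qquad M=\frac{e^{\Om^2}}{V(0)} .
\]
By \eqref{eq:near} and \eqref{eq:trunc}, $\|\Theta-\Theta_0\|\to0$. Also, $M|B|=\exp(\Om^2-\kappa D\sqrt m)\to0$.

It remains to check that $(\Theta_0*f_\eta)(B)\to1$. Let $z$ lie in the support of $\alpha_0$ and let $\zeta$ have law $h_z$. The coordinates of $\zeta+\eta$ are i.i.d., and $t_z\sim\tau\sim\sigma$ uniformly in $z$. We claim that
\[
E|\zeta_1+\eta_1|^b\le t_z^b-(\tau/t_z)^2(\tau^b-\sigma^b)=t_z^b\,\big(1-(1+o(1))r\big).
\]
For $b=2$, the left side equals $t_z^2-(\tau^2-\sigma^2)$, and $\tau\le t_z$. For $b=1$, compare it with $E|\zeta_1+\xi_1|=t_z$. With probability $(\tau/t_z)^2$ we have $\zeta_1=0$, and then replacing $\xi_1$ by $\eta_1$ lowers the mean by $\tau-\sigma$. For other values of $\zeta_1$, the replacement does not raise the mean, by \eqref{eq:h} and Jensen's inequality. This proves the claim.

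The variance of $|\zeta_1+\eta_1|^b$ is $O(t_z^{2b})$, and $z\le(1-5\kappa/2)D$. By Chebyshev's inequality, uniformly in $z$,
\[
R(\zeta+\eta)\le z-(1+o(1))D+O_P(1)\le-2\kappa D+O_P(1).
\]
Since $D\to\infty$, the conditions of Lemma~\ref{lem:code} hold.

\smallskip\noindent{\it Step 4: the cloud under the classical error.}
Let $\beta_0$ be the average of $|\alpha|/\|\alpha\|$ and the uniform density on $[z_0,\Om]$, and let $\beta=\int h_z\beta_0(z)\,dz$. Since $\|\alpha\|\to1$, we have $\beta_0*\ell\ge|A|/3$ everywhere. Since $\int_{-\Om}^\Om\ell\to1$, we also have $\beta_0*\ell\ge1/(C\Om)$ on $[-(K+2)\Om,0]$.

Let $a_1$ and $a_2$ be the restrictions of $\Theta*f_\xi$ to $\{R\le0\}$ and $\{R>0\}$. By \eqref{eq:radial}, \eqref{eq:cancel} and Lemma~\ref{lem:gamma}(d),
\begin{align*}
\int\frac{a_1^2}{\beta*f_\xi}=\int_{-\infty}^0\frac{A^2}{\beta_0*\ell}
&\le C\Om\int_{-\infty}^0A^2+3\int_{-\infty}^{-(K+2)\Om}|A|\\
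&\le C\Om^6e^{-\Om^2}+3\|\alpha\|\int_{-\infty}^{-2\Om}\ell\ \le\ C\Om^6e^{-\Om^2}.
\end{align*}
Similarly, $\|a_2\|_2^2=\int_0^\infty A^2/V'\le C/V(0)=CMe^{-\Om^2}$. Lemma~\ref{lem:code} gives \eqref{eq:goal}.

\medskip\noindent{\bf Part (ii).}
We use the monotonicity of $\Pi$ in $\tau$. If $D\to\infty$ along a subsequence, lower $\tau$ so that $D$ becomes $\min(D,p^{1/4})$. Part (i) then shows that $\Pi\to\infty$. Conversely, suppose that $D$ is bounded above and $\Pi\to\infty$ along a subsequence. Raise $\tau$ so that $D$ becomes $\min\{(\ln\Pi)^{1/4},p^{1/4}\}$. Part (i) gives $\ln\Pi\le C\min(\ln\Pi,p)^{1/2}$, which is a contradiction.

\medskip\noindent{\bf Lower bound in (iii).}
Let $\mathcal H=-\int g_\sigma\ln g_\sigma$ and $B=\{f_\eta\ge e^{-p(\mathcal H+\kappa)}\}$. Then $|B|\le e^{p(\mathcal H+\kappa)}$ and $P(\eta\in B)\to1$. In Lemma~\ref{lem:code}, take $\Theta=\Theta_0=\beta=\delta_0$, $a_1=0$ and $M=\gamma e^{-p(\mathcal H+\kappa)}$. For $\theta\in(0,2]$ such that the integral below is finite, define $J_\theta$, $\lambda$ and $\psi$ by
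\[
J_\theta=\frac1{2\pi}\int g^*(\tau s)^\theta\,ds,\qquad\lambda^\theta=\frac{J_\theta^p}{\gamma^2M},\qquad\psi^*=1\{f_\xi^*>\lambda\}.
\]
By the Plancherel theorem,
\[
\|\psi\|_2^2\le\lambda^{-\theta}J_\theta^p=\gamma^2M,\qquad\|f_\xi-\psi*f_\xi\|_2^2\le\lambda^{2-\theta}J_\theta^p=\lambda^2\gamma^2M .
\]
Apply the lemma to the restrictions of $\psi$ to growing balls and pass to the limit. This gives $1/\Pi\le3\lambda^2$. As $\kappa$ is arbitrary,
\[
\liminf p^{-1}\ln\Pi\ge(2/\theta)(-\mathcal H-\ln J_\theta).
\]
For $b=2$, the right side is $\theta^{-1}\ln\{\theta\tau^2/(e\sigma^2)\}$, and we take $\theta=e^2\sigma^2/\tau^2<2$. For $b=1$ and $\theta>1/2$, it equals $(2/\theta)\ln(\tau/\sigma)$ plus a constant that depends only on $\theta$, and $\theta$ can be taken arbitrarily close to $1/2$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:cube}.}
By (A1) and Jensen's inequality, for every law $\nu$ on $[0,1]$,
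\begin{equation}\label{eq:chi2}
\int\frac{g_t^2(y-x)}{(\nu*g_t)(y)}\,dy\le C,\qquad x\in[0,1],\quad t\ge\sigma .
\end{equation}
Hence $0<\cC<\infty$, and the log-likelihood ratios used below have uniformly bounded variances. Write ${\rm KL}$ for the Kullback--Leibler divergence. The mutual information equals
\[
\int{\rm KL}(g_\sigma(\cdot-x)\,\|\,g_\sigma)\,\nu(dx)-{\rm KL}(\nu*g_\sigma\,\|\,g_\sigma),
\]
which is weakly upper semicontinuous in $\nu$. So $\varpi$ exists, and it is not a point mass. Put $q=\varpi*g_\sigma$ and $Q=q^{\otimes p}$. The optimality condition for capacity (Kemperman (1974)) states that ${\rm KL}(g_\sigma(\cdot-x)\,\|\,q)\le\cC$ for all $x\in[0,1]$. Fix a small $\kappa>0$.

\smallskip\noindent{\it Upper bounds.}
Let $K=e^{p(\cC+\kappa)}$, $k=\lceil e^{p(\cC+2\kappa)}\rceil$ and
\[
u_x(w)=f_\eta(w-x)\,1\{f_\eta(w-x)\le KQ(w)\}.
\]
By Chebyshev's inequality, $\int u_x\to1$ uniformly in $x\in[0,1]^p$. If $x_1,\ldots,x_k$ are drawn independently from $\mu\in\cM_p$, then
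\[
E\,\Big\|\frac1k\sum_{j}u_{x_j}-\int u_x\,\mu(dx)\Big\|\le\int\sqrt{KQf_W/k}\le\sqrt{K/k}\to0 .
\]
Thus, uniformly in $\mu$, the density $f_W$ is within $o(1)$ of an average of $k$ translates of $f_\eta$. Since $\|g_\sigma(\cdot-x)-g_\sigma\|\le2g_\sigma(0)|x|$, rounding the centers to a grid of mesh $p^{-2}$ costs $O(1/p)$. We obtain a list of candidates with $\ln J\le kp\ln(p^2+1)$. Lemma~\ref{lem:risk} with $\gamma=\eps/5$ gives
\[
\overline E\le\cC+\limsup p^{-1}\ln\Pi(\eps/5).
\]
The upper bound in (i) follows from \eqref{eq:free}. If the upper bound in (iii) failed, we could choose $\tau_j\downarrow\sigma$ and then $p_j\to\infty$ so fast that $\cK\to\infty$ and Theorem~\ref{th:price}(i) is violated.

\smallskip\noindent{\it Lower bounds.}
Let $k=\lceil e^{p(\cC-\kappa)}\rceil$. Draw $2k$ independent points $x_{j,i}$, $j\le k$, $i\in\{0,1\}$, from $\varpi^{\otimes p}$. By Shannon's random coding theorem (Gallager (1968)), there are disjoint decoding sets $B_{j,i}$ for which the expected average of the errors $e_{j,i}=P(x_{j,i}+\eta\notin B_{j,i})$ tends to zero. Fix $\gamma>0$ with $(1-\gamma)/2>\eps$, and put
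\[
\mu_\theta=\gamma\,\varpi^{\otimes p}+\frac{1-\gamma}k\sum_{j=1}^k\delta_{x_{j,\theta_j}},\qquad B_j=B_{j,0}\cup B_{j,1}.
\]
In Lemma~\ref{lem:assouad}, we can take $s_j=(1-\gamma)(1-e_{j,0}-e_{j,1})_+/k$. Let $\tilde Q=(\varpi*g_\tau)^{\otimes p}$ and $v_{j,i}=f_\xi(\cdot-x_{j,i})/k$. By \eqref{eq:dH}, we can take
\[
\omega_j=\frac12\sum_{i=0}^1\int v_{j,i}\,\min\Big\{1,\frac{v_{j,i}}{\gamma\tilde Q}\Big\}.
\]
For scalar $X_1$ with law $\varpi$ and $\xi_1$ with density $g_\tau$, put
\[
\imath=\ln\frac{g_\tau(\xi_1)}{(\varpi*g_\tau)(X_1+\xi_1)},\qquad\Lambda(\lambda)=\ln Ee^{\lambda\imath},\qquad I_\tau=E\,\imath .
\]
For $\lambda\in[0,1]$, we have $\min(1,u)\le u^\lambda$, and hence $E\omega_j\le k^{-1}(\gamma k)^{-\lambda}e^{p\Lambda(\lambda)}$. Averaging the bound of Lemma~\ref{lem:assouad} over the code shows that the minimax risk is at least $(1-\gamma)/2-o(1)-\sqrt{nE\omega_1}$. Therefore,
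\begin{equation}\label{eq:lowerE}
\underline E\ge\cC+\lambda\,\cC-\Lambda(\lambda).
\end{equation}
The choice $\lambda=0$ completes the proof of (i).

Let $\tau>\sigma$. By \eqref{eq:chi2} and $Ee^{-\imath}=1$, we have $Ee^{|\imath|}\le C$ uniformly in $\tau$. So $\Lambda(\lambda)\le\lambda I_\tau+C_1\lambda^2$ for $0\le\lambda\le1/2$, where we may take $C_1\ge\cC$. Since $I_\tau\le\cC$ by data processing, \eqref{eq:lowerE} gives
\[
\underline E-\cC\ge(\cC-I_\tau)^2/(4C_1).
\]
Write $\xi_1$ as $\eta_1$ plus an independent variable. If $I_\tau=\cC$, then $X_1+\xi_1$ is sufficient for $X_1$ in the pair $(X_1+\eta_1,X_1+\xi_1)$. For $\varpi\otimes\varpi$-almost all $(x,x')$, the distance $d$ between the translates by $x$ and $x'$ is then the same for $g_\sigma$ and for $g_\tau$. For an even unimodal density, this distance is the mass of $\{|y|\le|x-x'|/2\}$, which is strictly smaller for $g_\tau$ when $x\ne x'$. Hence $I_\tau<\cC$, and (ii) follows.

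For (iii), it remains to show that $\cC-I_\tau\ge(\tau-\sigma)/C$ for $\tau$ near $\sigma$. If $b=2$, the derivative of $I_\tau$ with respect to $\tau^{-2}$ is half the minimum mean squared error of estimating $X_1$ (Guo {\it et al.} (2005)). This error is positive and nondecreasing in $\tau$, which gives the bound. If $b=1$, then \eqref{eq:h} gives
\[
g_\tau=(\sigma/\tau)^2g_\sigma+\big(1-(\sigma/\tau)^2\big)\,g_\sigma*g_\tau .
\]
Let $I'$ be the mutual information under $\varpi$ for the noise density $g_\sigma*g_\sigma$. Convexity of mutual information in the channel, and data processing, yield $\cC-I_\tau\ge(1-(\sigma/\tau)^2)(\cC-I')$. Finally, $I'<\cC$ by the sufficiency argument above. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:linear}.}
Since $g>0$ and $\varpi$ is not a point mass, $P(X_1\ne X_1')>0$. Thus $\varrho<1$.

Fix $\kappa\in(0,\cC)$ and put $K=e^{p(\cC-\kappa)}$. Suppose that, for infinitely many $p$, an estimator \eqref{eq:linear} with $n\le K\varrho^{-p}/p^2$ has maximal risk at most $\eps$. Taking $\mu=\delta_x$ and using Jensen's inequality, we get
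\begin{equation}\label{eq:bias}
\|E\,\Psi(\cdot,x+\xi)-f_\eta(\cdot-x)\|\le2\eps,\qquad x\in[0,1]^p .
\end{equation}
From now on, let $\mu=\varpi^{\otimes p}$, so that $f_W=Q$. Finiteness of the risk implies $\int E|\Psi(w,Y)|\,dw<\infty$. Define
\[
\mathcal A=\{(x,w):f_\eta(w-x)\ge KQ(w)\},\qquad a_w(y)=P\big((X,w)\in\mathcal A\mid Y=y\big).
\]
By the law of large numbers, $P((X,W)\in\mathcal A)\to1$. The indicator of $\mathcal A$ is at most $\{f_\eta(w-x)/(KQ(w))\}^{1/2}$. Using two conditionally independent copies of $X$ given $Y$, we obtain
\[
\int Q(w)\,Ea_w^2(Y)\,dw\le\varrho^p/K .
\]
Hence the set $S=\{w:Ea_w^2(Y)\le1/(np)\}$ satisfies $P(W\notin S)\le1/p$.

Put $\bar\Psi(w,y)=\Psi(w,y)-Q(w)$ and $\vartheta=\arcsin a_w$, so that $\cos\vartheta\ge1-a_w^2$. Multiply $\hat f(w)-Q(w)$ by $\exp\{i\sum_j\vartheta(Y_j)\}$, which has modulus one, and take the expectation. For $w\in S$, this gives
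\[
E|\hat f(w)-Q(w)|\ge\big|E\,\bar\Psi(w,Y)e^{i\vartheta(Y)}\big|\,\big|Ee^{i\vartheta(Y)}\big|^{n-1}\ge(1-1/p)\,\big|E\,\bar\Psi(w,Y)a_w(Y)\big| .
\]
On the other hand, by \eqref{eq:bias},
\begin{align*}
\int_SE\,\bar\Psi(w,Y)a_w(Y)\,dw&=\int\mu(dx)\int_S1_{\mathcal A}(x,w)\,\big[E\,\Psi(w,x+\xi)-Q(w)\big]\,dw\\
&\ge P\big((X,W)\in\mathcal A,\ W\in S\big)-2\eps-1/K .
\end{align*}
Consequently, $2\eps\ge1-2\eps-o(1)$, which contradicts $\eps<1/4$. \qed

\subsection{Auxiliary statements and their proofs}\label{sec:suppl}

The first statement is a form of the lemma of Assouad (1983).

\begin{lemma}\label{lem:assouad}
Let $\mu_\theta$, $\theta\in\{0,1\}^k$, be laws of $X$, and let $B_1,\ldots,B_k$ be disjoint sets. Suppose that, whenever $\theta$ and $\theta'$ differ only in coordinate $j$,
\[
\frac12\int_{B_j}|(\mu_\theta-\mu_{\theta'})*f_\eta|\ge s_j\ge0,\qquad H^2(\mu_\theta*f_\xi,\mu_{\theta'}*f_\xi)\le\omega_j .
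\]
Then every estimator satisfies $\max_\theta E_\theta\,d(\hat f,f_W)\ge\frac12\sum_js_j(1-\sqrt{2n\omega_j})$.
\end{lemma}

\noindent{\bf Proof.}
For such $\theta,\theta'$, the two losses on $B_j$ add up to at least $s_j$. The laws of the two samples are within $\sqrt{2n\omega_j}$ in the distance $d$. Hence the two expected losses on $B_j$ add up to at least $s_j(1-\sqrt{2n\omega_j})$. Average over $\theta$ and sum over $j$. \qed

\begin{lemma}\label{lem:filter}
Call $U:\R\to[0,\infty)$ admissible if it is even and infinitely differentiable, $U(0)=0$, and $U$ equals a constant $U_\infty$ outside a bounded set. For such $U$, put
\[
T=T(U)=\frac2\pi\int_0^\infty U(u)\,u^{-2}\,du .
\]
There is a function $\Phi$, bounded and continuous on the closed upper half-plane and holomorphic inside it, such that on the real line ${\rm Re}\,\Phi=U$ and $\Phi-U_\infty,\,\Phi'\in L_2$. The functions
\[
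\Phi_\Om(s)=\Om^2\Phi(s/\Om),\qquad\tilde\Phi_\Om(s)=\Phi_\Om(s)+i\Om Ts,\qquad\Om>0,
\]
have the following properties on the real line.
\begin{enumerate}
\item[(a)] For either sign, $e^{\pm\Phi_\Om}-e^{\pm\Om^2U_\infty}$ is the Fourier transform of a real integrable function that vanishes on $(-\infty,0)$.
\item[(b)] $|\tilde\Phi_\Om'(s)|\le C|s|$. As $\Om\to\infty$, $\tilde\Phi_\Om(s)\to U''(0)s^2/2$ and $\tilde\Phi_\Om'(s)\to U''(0)s$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
The function $U-U_\infty$ is even, smooth and compactly supported. So it equals $\int_0^\infty\phi(t)\cos(ut)\,dt$ for a real, bounded, rapidly decreasing $\phi$. Put
\[
\Phi(u)=U_\infty+\int_0^\infty\phi(t)e^{iut}\,dt .
\]
This function has the stated regularity, and $\Phi''$ is bounded and continuous. Expanding the exponential into convolution powers of $\phi$ proves (a).

Since $U(0)=0$, we have $\Phi(0)=0$ and $U(u)=\int_0^\infty\phi(t)(\cos ut-1)\,dt$. The identity $\int_0^\infty(1-\cos ut)u^{-2}du=\pi t/2$ gives $T=-\int_0^\infty t\phi(t)\,dt$, that is, $\Phi'(0)=-iT$. Also, $\Phi''(0)=U''(0)$. Now (b) follows from Taylor's formula and $\tilde\Phi_\Om'(s)=\Om\{\Phi'(s/\Om)-\Phi'(0)\}$. \qed

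\begin{lemma}\label{lem:gamma}
Let $S_m$ have the standard gamma law with shape $m\ge2$, and let $\ell$ be the density of $Z=\sqrt m\ln(S_m/m)$. For real $s$, the following statements hold.
\begin{enumerate}
\item[(a)] $|\ell^*(s)|\le\exp\{-mG(s/\sqrt m)\}$, and $mG(s/\sqrt m)\ge G(s)$.
\item[(b)] If $v\ge0$ and $m'=m-v\sqrt m>1$, then $|\ell^*(s+iv)|\ge\exp\{-ms^2/(2(m'-1))\}$.
\item[(c)] $|(\ell^*)'(s)/\ell^*(s)|\le1+2|s|$. As $m\to\infty$, this logarithmic derivative tends to $-s$, and $\ell^*(s)\to e^{-s^2/2}$.
\item[(d)] If $0<z=o(\sqrt m)$, then $P(Z\le-z)\le\exp\{-(1-o(1))z^2/2\}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
We have $\ell^*(s)=m^{-is\sqrt m}\,\Gamma(m+is\sqrt m)/\Gamma(m)$. The product formula for the gamma function gives
\[
|\ell^*(s+iv)|=Ee^{-vZ}\prod_{j\ge0}\Big(1+\frac{ms^2}{(m'+j)^2}\Big)^{-1/2}.
\]
For $v=0$, the negative logarithm of the product is at least $\frac12\int_m^\infty\ln(1+ms^2/t^2)\,dt=mG(s/\sqrt m)$. The second inequality in (a) follows from concavity of the arctangent. For (b), use $\sum_j(m'+j)^{-2}\le1/(m'-1)$ and $Ee^{-vZ}\ge e^{-vEZ}\ge1$.

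The logarithmic derivative at zero has modulus $|EZ|\le m^{-1/2}$. Its derivative is $-m\sum_j(m+j+is\sqrt m)^{-2}$, which is at most $2$ in modulus and tends to $-1$. This proves (c). Part (d) is the Chernoff bound $P(S_m\le mu)\le e^{-m(u-1-\ln u)}$ with $u=e^{-z/\sqrt m}$. \qed

\begin{lemma}\label{lem:code}
Let $0<\eps<1$ and $\gamma=(1-\eps)/27$. Let $\Theta$ be a finite signed measure on $\R^p$, let $\Theta_0$ and $\beta$ be probability measures, let $\psi\in L_1\cap L_2$ be real, let $B$ be a Borel set, and let $M>0$. Suppose that
\[
\|\Theta-\Theta_0\|\le\gamma,\qquad(\Theta_0*f_\eta)(B)\ge1-\gamma,\qquad M|B|\le\gamma,\qquad\|\psi\|_2^2\le\gamma^2M .
\]
If $(\Theta-\psi)*f_\xi=a_1+a_2$, then
\[
\frac1{\Pi(\eps)}\le\frac3\gamma\Big(\int\frac{a_1^2}{\beta*f_\xi}+\frac{\|a_2\|_2^2}{M}\Big).
\]
\end{lemma}

\noindent{\bf Proof.}
Keep all the data of the lemma fixed, including $p$, and let $L\to\infty$ through values for which $k=ML^p$ is an integer. Put $S_j=[-j\sqrt L,L+j\sqrt L]^p$ for $j=0,1,2$. Let $\nu_0$ and $\nu_1$ be the empirical measures of two independent samples of size $k$ from the uniform law on $S_0$. Then
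\begin{equation}\label{eq:two}
E\|(\nu_0-\nu_1)*u\|_2^2\le\frac{2\|u\|_2^2}k\quad(u\in L_2),\qquad\int_{S_1^c}|(\nu_0-\nu_1)*u|\to0\quad(u\in L_1),
\end{equation}
and the convergence is uniform over the samples. Let $u_2$ be the uniform law on $S_2$, and define
\[
\Xi=(\nu_0-\nu_1)*(\Theta-\Theta_0-\psi),\qquad\bar\nu=\gamma(\nu_0+\nu_1)*\beta+\gamma u_2 .
\]
The positive and negative parts $\Xi_+$ and $\Xi_-$ have equal mass. With $c_0=1+\|\Xi\|/2+3\gamma$, the measures
\[
\mu_0=(\nu_0*\Theta_0+\Xi_++\bar\nu)/c_0,\qquad\mu_1=(\nu_1*\Theta_0+\Xi_-+\bar\nu)/c_0
\]
are therefore probability laws, and $\mu_0-\mu_1=(\nu_0-\nu_1)*(\Theta-\psi)/c_0$.

\smallskip\noindent{\it The laws of $W$ are far apart.}
By \eqref{eq:two} and the Cauchy--Schwarz inequality on $S_1$, for large $L$,
\[
E\|\Xi\|\le2\gamma+\big(2|S_1|\,\|\psi\|_2^2/k\big)^{1/2}+o(1)\le4\gamma .
\]
Let $B'$ be the union of the translates of $B$ by the atoms of $\nu_0$. Then $(\nu_0*\Theta_0*f_\eta)(B')\ge1-\gamma$. By independence, $E(\nu_1*\Theta_0*f_\eta)(B')\le k|B|/L^p\le\gamma$. With probability at least $2/3$, we thus have $\|\Xi\|+(\nu_1*\Theta_0*f_\eta)(B')\le15\gamma$. On this event,
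\[
d(\mu_0*f_\eta,\mu_1*f_\eta)\ge\frac{1-16\gamma}{1+11\gamma}\ge1-27\gamma=\eps .
\]

\noindent{\it The laws of $Y$ are close.}
By \eqref{eq:dH}, \eqref{eq:two} and $c_0\ge1$,
\[
H^2(\mu_0*f_\xi,\mu_1*f_\xi)\le\frac14\int_{S_1}\frac{\{(\nu_0-\nu_1)*(a_1+a_2)\}^2}{\bar\nu*f_\xi}+o(1).
\]
For large $L$, we have $u_2*f_\xi\ge L^{-p}/2$ on $S_1$. Apply the inequality $(\sum x_j)^2/\sum y_j\le\sum x_j^2/y_j$ with $2k+1$ terms. Pair each translate of $\pm a_1/k$ with the same translate of $\gamma\,\beta*f_\xi/k$, and pair $(\nu_0-\nu_1)*a_2$ with $\gamma\,u_2*f_\xi$. The last integral is then at most
\[
\frac2\gamma\int\frac{a_1^2}{\beta*f_\xi}+\frac{2L^p}\gamma\,\|(\nu_0-\nu_1)*a_2\|_2^2 .
\]
By \eqref{eq:two}, the second term is at most $12\|a_2\|_2^2/(\gamma M)$ with probability at least $2/3$. Some pair of samples belongs to both events. Letting $L\to\infty$ completes the proof. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

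\begin{thebibliography}{99}
\small

\bibitem{assouad} Assouad, P. (1983). Deux remarques sur l'estimation. {\it C. R. Acad. Sci. Paris} {\bf 296}, 1021--1024.

\bibitem{berkson} Berkson, J. (1950). Are there two regressions? {\it J. Amer. Statist. Assoc.} {\bf 45}, 164--180.

\bibitem{birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete} {\bf 65}, 181--237.

\bibitem{biroli} Biroli, G. and M\'ezard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

\bibitem{carroll} Carroll, R.J., Ruppert, D., Stefanski, L.A. and Crainiceanu, C.M. (2006). {\it Measurement Error in Nonlinear Models}, 2nd ed. Chapman \& Hall.

\bibitem{cook} Cook, J.R. and Stefanski, L.A. (1994). Simulation-extrapolation estimation in parametric measurement error models. {\it J. Amer. Statist. Assoc.} {\bf 89}, 1314--1328.

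\bibitem{delaigle} Delaigle, A. (2007). Nonparametric density estimation from data with a mixture of Berkson and classical errors. {\it Canad. J. Statist.} {\bf 35}, 89--104.

\bibitem{donoho} Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} {\bf 19}, 633--667.

\bibitem{fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Ann. Statist.} {\bf 19}, 1257--1272.

\bibitem{gallager} Gallager, R.G. (1968). {\it Information Theory and Reliable Communication}. Wiley.

\bibitem{goldfeld} Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. {\it IEEE Trans. Inform. Theory} {\bf 66}, 4368--4391.

\bibitem{guo} Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} {\bf 51}, 1261--1282.

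\bibitem{han} Han, T.S. and Verd\'u, S. (1993). Approximation theory of output statistics. {\it IEEE Trans. Inform. Theory} {\bf 39}, 752--772.

\bibitem{hayashi} Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. {\it IEEE Trans. Inform. Theory} {\bf 52}, 1562--1575.

\bibitem{hore} Hore, R. and Barber, R.F. (2026). Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

\bibitem{kemperman} Kemperman, J.H.B. (1974). On the Shannon capacity of an arbitrary channel. {\it Indag. Math.} {\bf 36}, 101--115.

\bibitem{kimg} Kim, A.K.H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. {\it Electron. J. Statist.} {\bf 16}, 1461--1484.

\bibitem{kims} Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

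\bibitem{lecam} Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem{long} Long, J.P., El Karoui, N. and Rice, J.A. (2016). Kernel density estimation with Berkson error. {\it Canad. J. Statist.} {\bf 44}, 142--160.

\bibitem{meister} Meister, A. (2009). {\it Deconvolution Problems in Nonparametric Statistics}. Springer.

\bibitem{psw} Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017). Sample complexity of population recovery. In {\it Proceedings of the Conference on Learning Theory}.

\bibitem{rimal} Rimal, R. and Pensky, M. (2018). Density deconvolution with small Berkson errors. arXiv:1810.07016.

\bibitem{wiener} Wiener, N. (1949). {\it Extrapolation, Interpolation, and Smoothing of Stationary Time Series}. MIT Press.

\bibitem{wynera} Wyner, A.D. (1975a). The common information of two dependent random variables. {\it IEEE Trans. Inform. Theory} {\bf 21}, 163--179.

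\bibitem{wynerb} Wyner, A.D. (1975b). The wire-tap channel. {\it Bell System Tech. J.} {\bf 54}, 1355--1387.

\end{thebibliography}

\end{document}
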